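# The Price of Parameter Sharing in Collaborative Inference Systems: An Exact Formula in the Serving Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Collaborative Inference System (CIS), devices answer some requests with a small model and offload the others to nodes holding larger models. These models are often nested, so they must agree on the parameters they have in common. Inference-aware training resolves this conflict by weighting each model by its serving rate. Its guarantees, however, are relative to the best shared model, and leave open what is lost by sharing at all. We determine the worst case of this loss exactly for nested submodels of a smooth, strongly convex objective with condition number $\kappa$. Sharing costs as much as keeping separate, individually optimal models and dividing the odds that a request reaches each layer by $(\kappa+1)^2/(4\kappa)$. The formula is tight for every number of exits, every vector of serving rates, and every profile of stand-alone losses. An explicit one-step merge achieves it. In particular, the loss never exceeds a fraction $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$ of the gap between the smallest and the largest model. This constant extends to non-nested submodels for quadratic losses, but not for general ones.

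## 1 Introduction

Phones, edge servers, and data centers cannot all run the same model. A CIS therefore places models of increasing size along a hierarchy and lets each node forward requests to its parent, up to the capacity of their link. Ordered dropout (Horváth et al. 2021) and early exits (Teerapittayanon et al. 2016) obtain all these models from one parameter vector, which the nodes can train together by Federated Learning (FL).

Kaplan et al. (2024) observe that a small and a large model may prefer different values for the same parameters. They propose to minimize the sum of the models' losses, weighted by the serving rates $\boldsymbol\Lambda$. They bound the true error of their algorithm by a generalization term, a bias term, and an optimization term.

All three terms are measured against the best shared vector. Even when they vanish, the system can be worse than one in which every layer has its own optimal model of the same size. We call the remaining difference the *sharing error*. Neither more data nor more training reduces it. This paper asks: **how large can the sharing error be at given serving rates?**

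The answer can be stated in terms of the serving rates themselves. A shared model operating at rates $\boldsymbol\Lambda$ can always match separate models operating at explicit *discounted* rates, which offload less. In the worst case it can do no better.

**Contributions.**

1. We give the exact worst-case sharing error of nested submodels. It is a sum of one term per pair of consecutive layers, and each term depends on the serving rates only through the traffic between those layers (Theorems 1 and 2).
2. We give a merging algorithm that meets the bound. The serving rates enter only through its final weighted average.
3. We derive a sharp bound that is independent of the rates and of the number of exits, and we characterize how much extra offloading compensates for sharing (Corollaries 1 and 2).
4. We determine the role of nesting. For large $\kappa$, the worst-case relative error is $1-(4+o(1))/\sqrt\kappa$ for nested submodels and $1-(2+o(1))/\sqrt\kappa$ for arbitrary ones (Theorem 3).

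## 2 Background and Related Work

This section reviews CIS training, what is known about the cost of sharing, and the two inequalities closest to our result.

### 2.1 Inference-Aware Training for a CIS

FjORD (Horváth et al. 2021) and HeteroFL (Diao et al. 2021) train nested submodels on devices of different capacities. Kaplan et al. (2024) add the inference phase to this picture. They compute the serving rates from arrival rates and link capacities, and analyze the resulting objective for early exits, ordered dropout, and pruning. Their analysis assumes smooth, strongly convex losses and the same data distribution at every exit. We adopt their objective and work in the same regime.

### 2.2 Nested Models

The gap between jointly and separately trained submodels is usually measured experimentally (Hu et al. 2019; Song et al. 2026). Exact results are available for linear factorizations. There, nested training recovers the optimal approximation of every rank, so the gap is zero (Rippel et al. 2014; Horváth et al. 2021, Thm. 1). In a similar setting, Zaccone et al. (2026) show that training all submodels, instead of a nested family, leaves a positive gap.

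Demidovich et al. (2025) study general smooth, strongly convex losses under unbiased random sparsification. They compare the sparsified objective with the optimum of the *full* model. That comparison does not separate the cost of using fewer parameters from the cost of sharing them. To our knowledge, the worst-case cost of sharing has not been determined for this class of losses.

### 2.3 Tight Bounds for Strongly Convex Losses

Two known results bound the sharing error, although they were proved for other purposes.

- One projected gradient step of size $2/(L+\mu)$ multiplies the constrained optimality gap of an $L$-smooth, $\mu$-strongly convex function by at most $\big((\kappa-1)/(\kappa+1)\big)^2$ (Taylor et al. 2018).
- If $H$ is positive definite with condition number at most $\kappa$ and $U$ has orthonormal columns, then $U^\top H^{-1}U\preceq\frac{(\kappa+1)^2}{4\kappa}(U^\top HU)^{-1}$. This is the matrix Kantorovich inequality (Marshall and Olkin 1990).

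Sec. 3.3 shows that these give the two tangents of our formula, at zero and at full offloading. Our proof sums convexity inequalities with suitable weights, as in performance estimation (Drori and Teboulle 2014; Taylor et al. 2017). Averaging separately trained models is also a familiar idea (Wortsman et al. 2022). The new ingredients are the discounted rates and a coupling between them and the true rates (Lemma 2).

## 3 The Sharing Error of a CIS

We define the sharing error (Sec. 3.1), describe the merging algorithm (Sec. 3.2), state the guarantees (Sec. 3.3), and draw configuration rules from them (Sec. 3.4).

### 3.1 Problem Formulation

**Serving rates.** The system has $E\ge2$ submodels, which we call exits. Exit $e$ serves a fraction $\Lambda_e\ge0$ of the requests, with $\sum_e\Lambda_e=1$. The fraction served at exit $j$ or beyond is

$$\tau_j\triangleq\sum_{e\ge j}\Lambda_e,\qquad 1=\tau_1\ge\dots\ge\tau_{E+1}=0 .$$

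The network topology enters only through these numbers.

**Nested submodels.** The coordinates of $w\in\mathbb R^d$ are divided into $E$ blocks. The mask $P_e$ keeps the first $e$ blocks and sets the others to zero. Exit $e$ has loss $F(P_ew)$, where $F$ is the expected or empirical loss of the full model.

**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is $L$-smooth: $\|\nabla F(v)-\nabla F(w)\|\le L\|v-w\|$ for all $v,w$.

**Assumption 2.** $F$ is $\mu$-strongly convex: $F-\frac\mu2\|\cdot\|^2$ is convex, where $0<\mu<L$.

These assumptions cover ridge-regularized least squares and logistic regression under ordered dropout of features. They also cover exits on a frozen backbone when each exit adds a linear correction to the logits it receives. We write

$$\kappa\triangleq\frac L\mu,\qquad K\triangleq\frac{\kappa+1}{2\sqrt\kappa},\qquad S\triangleq\frac{\kappa-1}{2\sqrt\kappa},\qquad \rho\triangleq\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

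Thus $K^2$ is the Kantorovich constant, $K^2-S^2=1$, and $\rho^2=(K-1)/(K+1)$.

**Sharing error.** The inference-aware objective is $F_{\boldsymbol\Lambda}(w)\triangleq\sum_e\Lambda_eF(P_ew)$, with minimum $F^\star_{\boldsymbol\Lambda}$. The *stand-alone model* $v_e$ minimizes $F$ over the range of $P_e$, and $F_e^\star\triangleq F(v_e)$. We study

$$\epsilon_{\rm share}\triangleq F^\star_{\boldsymbol\Lambda}-\sum_{e=1}^E\Lambda_eF_e^\star\ \ge 0 .$$

An algorithm whose excess over $F^\star_{\boldsymbol\Lambda}$ is $\epsilon_{\rm true}$ loses exactly $\epsilon_{\rm true}+\epsilon_{\rm share}$ against separate models.

Let $\Delta_j\triangleq F^\star_{j-1}-F^\star_j\ge0$ be the gain brought by block $j\ge2$, and let $\Delta\triangleq F_1^\star-F_E^\star$. Summation by parts gives

$$\sum_e\Lambda_eF_e^\star=F_1^\star-\sum_{j=2}^E\tau_j\Delta_j .\tag{1}$$

Some relation between the exits' losses, such as the common $F$, is needed to bound $\epsilon_{\rm share}$ by these gains. The unrelated losses $(w-1)^2$ and $(w+1)^2$ have equal minima and still conflict.

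### 3.2 Merging Algorithm Dissection

Define the *discounted serving rates* $q_1,\dots,q_E$ by

$$t_j\triangleq\frac{\tau_j}{\tau_j+K^2(1-\tau_j)},\qquad q_e\triangleq t_e-t_{e+1}.\tag{2}$$

Since $1=t_1\ge\dots\ge t_{E+1}=0$, the $q_e$ form a probability vector. For $\tau_j<1$, the definition says that

$$\frac{t_j}{1-t_j}=\frac1{K^2}\cdot\frac{\tau_j}{1-\tau_j}.$$

> **Algorithm 1: Inference-Aware Merging**
>
> **Input:** stand-alone models $v_1,\dots,v_E$, constants $L$ and $\mu$, serving rates $\boldsymbol\Lambda$.
> 1. For each exit $e$, set $v_e^+=v_e-\frac{2}{L+\mu}\nabla F(v_e)$.
> 2. Compute $q_1,\dots,q_E$ from Eq. (2).
> 3. Return $w_{\boldsymbol\Lambda}=\sum_e q_e\,v_e^+$.

Since $P_e\nabla F(v_e)=0$, Line 1 leaves the first $e$ blocks of $v_e$ unchanged and fills in the others. It requires a gradient of the full model, so it must run on a node that holds that model. When the serving rates change, only Lines 2 and 3 are repeated.

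### 3.3 Theoretical Results

Our main result compares the shared model at the true rates with separate models at the discounted rates. All proofs are in the Technical Appendix.

**Theorem 1.** *Under Assumptions 1–2, the output of Algorithm 1 satisfies*

$$\sum_{e=1}^E\Lambda_e\,F(P_ew_{\boldsymbol\Lambda})\ \le\ \sum_{e=1}^E q_e\,F_e^\star .$$

*Consequently,*

$$\epsilon_{\rm share}\ \le\ \Phi\triangleq\sum_{j=2}^E(\tau_j-t_j)\Delta_j=\sum_{j=2}^E\frac{S^2\,\tau_j(1-\tau_j)}{\tau_j+K^2(1-\tau_j)}\,\Delta_j .\tag{3}$$

No coefficient in this bound can be improved.

**Theorem 2.** *For every $\kappa>1$, $E\ge2$, and $\Delta_2,\dots,\Delta_E\ge0$, there is a quadratic loss on $\mathbb R^{2(E-1)}$ with this condition number and these gains such that $\epsilon_{\rm share}=\Phi$ for all $\boldsymbol\Lambda$.*

*For this loss, let $\tilde w$ minimize $F_{\tilde{\boldsymbol\Lambda}}$ for training weights $\tilde{\boldsymbol\Lambda}$ with $\tilde\Lambda_E>0$, and compute $\tilde t_j$ from $\tilde{\boldsymbol\Lambda}$ by Eq. (2). Then*

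$$F_{\boldsymbol\Lambda}(\tilde w)-F_{\boldsymbol\Lambda}^\star=\frac{S^2}{K^2}\sum_{j=2}^E\big(\tau_j+K^2(1-\tau_j)\big)(\tilde t_j-t_j)^2\Delta_j .\tag{4}$$

Maximizing over the serving rates gives a constant that depends on neither $E$ nor $d$.

**Corollary 1.** *Under Assumptions 1–2, $\epsilon_{\rm share}\le\rho^2\Delta$, and $\rho^2$ is the best possible constant. Moreover, some convex combination $w$ of $v_1^+,\dots,v_E^+$ satisfies $F(P_ew)\le F_e^\star+\rho^2\Delta$ for all $e$ simultaneously.*

We can also say exactly when additional offloading makes up for sharing.

**Corollary 2.** *Fix $\kappa$ and two rate vectors $\boldsymbol\Lambda$ and $\boldsymbol\Lambda'$, and compute $t'_j$ from $\boldsymbol\Lambda'$ by Eq. (2). The inequality $F^\star_{\boldsymbol\Lambda'}\le\sum_e\Lambda_eF_e^\star$ holds for every instance satisfying Assumptions 1–2 with $L/\mu=\kappa$ if and only if $t'_j\ge\tau_j$ for all $j$. In words, the odds of reaching each exit must be at least $K^2$ times as large under $\boldsymbol\Lambda'$.*

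**Comparison with earlier bounds.** The results of Sec. 2.3 apply to two simple shared models. For $w=v_1^+$, each $P_ew$ is a projected gradient step from $v_1$. For $w=v_E$ and quadratic $F$, the Kantorovich inequality gives $F(P_ev_E)-F_E^\star\le K^2(F_e^\star-F_E^\star)$. Averaging over exits yields, respectively,

$$\epsilon_{\rm share}\le\sum_{j\ge2}\frac{S^2}{K^2}\tau_j\Delta_j\qquad\text{and}\qquad\epsilon_{\rm share}\le\sum_{j\ge2}S^2(1-\tau_j)\Delta_j .\tag{5}$$

If $a_j$ and $b_j$ denote the two coefficients of $\Delta_j$ in (5), the coefficient in (3) is $a_jb_j/(a_j+b_j)$. It is strictly smaller than both whenever $0<\tau_j<1$. In the worst case over serving rates, the better bound in (5) equals $\frac{K^2-1}{K^2+1}\Delta$, which is about $(1-8/\kappa)\Delta$ for large $\kappa$. The correct value $\rho^2\Delta$ is about $(1-4/\sqrt\kappa)\Delta$.

**Inexact inputs.** Algorithm 1 tolerates approximate stand-alone models.

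**Proposition 1.** *Under Assumptions 1–2, run Algorithm 1 with exact gradients on vectors $\hat v_e$ in the range of $P_e$. Let $\hat w$ be its output and let $\bar\epsilon=\sum_eq_e\big(F(\hat v_e)-F_e^\star\big)$. Then*

$$F_{\boldsymbol\Lambda}(\hat w)-\sum_e\Lambda_eF_e^\star\le\big(\sqrt\Phi+\sqrt{\kappa\bar\epsilon}\big)^2 .$$

**Non-nested submodels.** Masks fail to be nested when devices are pruned differently, or when an exit has a head that deeper exits ignore. Let $P$ be a random coordinate mask, distributed according to the serving rates. Define

$$\epsilon_{\rm share}\triangleq\min_w\mathbb E\,F(Pw)-\mathbb E\min_wF(Pw),\qquad\Delta_0\triangleq F(0)-\min F .$$

For nested masks, the worst-case ratio $\epsilon_{\rm share}/\Delta_0$ is $\rho^2$. Indeed $\Delta\le\Delta_0$, with equality for the loss constructed in Theorem 2.

**Theorem 3.** *Under Assumptions 1–2, the following hold for arbitrary masks.*

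*(a) We have $\epsilon_{\rm share}\le\frac{\sqrt\kappa}{\sqrt\kappa+2}\,\Delta_0$.*

*(b) If $F$ is quadratic with minimizer $w^\star$, the vector*

$$w^\circ=\frac1{K+1}\Big(w^\star-\frac{\nabla F(0)}{\sqrt{L\mu}}\Big)$$

*satisfies $F(Pw^\circ)-\min_wF(Pw)\le\rho^2\Delta_0$ for every mask $P$.*

*(c) For every $\kappa>1$, there are a loss on $\mathbb R^3$ and two equally likely masks with $\epsilon_{\rm share}>\rho^2\Delta_0$. For these instances, $\epsilon_{\rm share}/\Delta_0=1-(2+o(1))/\sqrt\kappa$ as $\kappa\to\infty$, which matches (a).*

### 3.4 Configuration Rules

**Where sharing is costly.** The coefficient of $\Delta_j$ in (3) vanishes when no request, or every request, reaches exit $j$. It peaks at $\tau_j=K/(K+1)$. For large $\kappa$, the hardest case is therefore one in which the smaller exits serve only about $2/\sqrt\kappa$ of the requests.

**Link capacity.** Consider a symmetric layered tree with arrivals at the leaves, in which each node offloads as much as it can. Multiplying all capacities by $\beta\ge1$ changes $\tau_j$ to $\min\{1,\beta\tau_j\}$. By Corollary 2, $\beta=K^2$ always compensates for sharing, and no smaller factor does so when the offloaded fractions are sufficiently small.

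**Training weights and merging weights.** Joint minimization of the exits' losses should use the true rates $\boldsymbol\Lambda$, and Eq. (4) gives the cost of a mismatch on the worst-case loss. Merging should use the discounted rates, which favor the smaller exits.

**Conditioning.** An invertible linear change of variables within each block commutes with every $P_e$, and so preserves $F^\star_{\boldsymbol\Lambda}$ and all $F_e^\star$. Bound (3) may therefore be applied with the condition number obtained after any such change.

## 4 Numerical Illustration

Table 1 evaluates our formulas on the seven serving rate settings of Kaplan et al. (2024). We take $\kappa=9$, so that $K^2=25/9$ and $\rho^2=1/4$, and we set $\Delta_2=\Delta_3$. The entries are rounded values of closed-form expressions and involve no training runs.

*Table 1: Excess loss over separate models, as a percentage of $\Delta$. The last column is for the loss of Theorem 2, trained to optimality with equal weights.*

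| Serving rates | Discounted rates | Better bound in (5) | Exact worst case (3) | Equal weights |
|---|---|---|---|---|
| 80-15-5 | 91.7-6.4-1.9 | 8.0 | 7.4 | 17.7 |
| 60-30-10 | 80.6-15.5-3.8 | 16.0 | 13.4 | 17.8 |
| 45-35-20 | 69.4-22.3-8.3 | 24.0 | 18.1 | 19.2 |
| 33-33-33 | 58.1-26.6-15.3 | 32.0 | 21.4 | 21.4 |
| 20-35-45 | 41.0-36.3-22.8 | 40.0 | 21.6 | 23.2 |
| 10-30-60 | 23.6-41.4-35.1 | 44.4 | 19.3 | 25.9 |
| 5-15-80 | 12.8-28.2-59.0 | 22.2 | 14.4 | 29.9 |

In the two most uneven settings, training with the serving rates removes more than half of the excess loss of equal weights. In the other five, most of that excess is sharing error, which no choice of weights can remove.

## 5 Conclusion

For nested submodels of a smooth, strongly convex loss, the worst-case cost of sharing parameters equals the cost of dividing the offloading odds by the Kantorovich constant. This supplies an exact fourth term for the error decomposition of inference-aware training, together with a merging rule that attains it. Our results do not cover non-convex networks, or exits that serve different data distributions. For non-nested masks and non-quadratic losses we determine the worst case only asymptotically in $\kappa$, and its exact value remains open.

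# Technical Appendix

Dividing $F$ by $\sqrt{L\mu}$ changes neither $w_{\boldsymbol\Lambda}$ nor $w^\circ$, and rescales both sides of every bound equally. We therefore assume $L\mu=1$, so that

$$L=K+S,\qquad\mu=K-S,\qquad\frac2{L+\mu}=\frac1K,\qquad1-\mu^2=2S\mu .$$

We use a standard fact (Nesterov 2004, Thm. 2.1.5): if $f$ is convex and $M$-smooth on $\mathbb R^d$, then

$$f(v)\ge f(u)+\langle\nabla f(u),v-u\rangle+\frac1{2M}\|\nabla f(v)-\nabla f(u)\|^2 .\tag{6}$$

For a random vector $X$, we write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

## A Upper Bound on the Sharing Error

Let $g_a\triangleq\nabla F(v_a)$ and $y_a\triangleq Lv_a-g_a$. The vector $v_a$ is supported on blocks $1,\dots,a$. By optimality, $g_a$ is supported on blocks $a+1,\dots,E$. In particular, $\langle v_a,g_a\rangle=0$.

The first lemma bounds $F$ at any point using only the stand-alone models.

**Lemma 1.** *Let $\pi$ be a probability vector on $\{1,\dots,E\}$ and let $\bar y=\sum_a\pi(a)y_a$. For every $u\in\mathbb R^d$,*

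$$4S\Big(F(u)-\sum_a\pi(a)F_a^\star\Big)\le\|\bar y\|^2-4S\langle u,\bar y\rangle+2SL\|u\|^2-\sum_a\pi(a)\big(\|v_a\|^2+\|g_a\|^2\big).$$

*Proof.* The function $f=F-\frac\mu2\|\cdot\|^2$ is convex and $2S$-smooth. Put $h=\nabla f(u)$ and $h_a=\nabla f(v_a)=g_a-\mu v_a$, and note that $2Sv_a-h_a=y_a$. Expanding (6) at $v=v_a$ gives

$$4Sf(u)\le4Sf(v_a)-\|h_a\|^2+2\langle h,2Su-y_a\rangle-\|h\|^2 .$$

Because $\langle v_a,g_a\rangle=0$ and $2S\mu+\mu^2=1$,

$$4Sf(v_a)-\|h_a\|^2=4SF_a^\star-\|v_a\|^2-\|g_a\|^2 .$$

Average over $a\sim\pi$ and use $2\langle h,z\rangle-\|h\|^2\le\|z\|^2$ with $z=2Su-\bar y$. Then add $2S\mu\|u\|^2$ to both sides. The coefficient of $\|u\|^2$ on the right becomes $4S^2+2S\mu=2SL$, which gives the claim. ∎

We will apply Lemma 1 with a different $\pi$ at each exit. Let $n_j\triangleq\tau_j+K^2(1-\tau_j)$, so that

$$t_j=\frac{\tau_j}{n_j},\qquad1-t_j=\frac{K^2(1-\tau_j)}{n_j}.\tag{7}$$

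For $1\le b\le E$ and $1\le j\le E+1$, define

$$G_{b,j}\triangleq\mu S\,t_j+\frac{\mu K}{n_j}\mathbf 1_{b\ge j},\qquad\pi_b(a)\triangleq G_{b,a}-G_{b,a+1}.$$

The nonnegative sequences $t_j$, $1/n_j$, and $\mathbf 1_{b\ge j}$ are nonincreasing in $j$. Moreover, $G_{b,1}=\mu(S+K)=1$ and $G_{b,E+1}=0$. Hence each $\pi_b$ is a probability vector.

The next lemma shows that these vectors carry the true rates to the discounted ones and multiply every variance by the same factor.

**Lemma 2.** *Let $B\sim\boldsymbol\Lambda$ and $A\sim q$. For real numbers $x_1,\dots,x_E$, let $\bar x_b=\sum_a\pi_b(a)x_a$. Then:*

1. $\mathbb E\bar x_B=\mathbb Ex_A$;
2. $\operatorname{Var}\bar x_B=\mu^2\operatorname{Var}x_A$;
3. $\operatorname{Cov}(\mathbf 1_{B\ge i},\bar x_B)=\frac{\mu n_i}{K}\operatorname{Cov}(\mathbf 1_{A\ge i},x_A)$ *for $1\le i\le E$.*

*Proof.* Let $d_j=x_j-x_{j-1}$, with $x_0=0$. Then $x_A=\sum_jd_j\mathbf 1_{A\ge j}$ and $\bar x_B=\sum_jd_jG_{B,j}$. Claim 1 follows from

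$$\mathbb EG_{B,j}=\mu St_j+\mu Kt_j=t_j=\Pr(A\ge j).$$

For $j\le l$, Eq. (7) gives

$$\operatorname{Cov}(G_{B,j},G_{B,l})=\frac{\mu^2K^2}{n_jn_l}\tau_l(1-\tau_j)=\mu^2t_l(1-t_j)=\mu^2\operatorname{Cov}(\mathbf 1_{A\ge j},\mathbf 1_{A\ge l}).$$

Claim 2 follows by bilinearity. So does claim 3, because $\mathbf 1_{B\ge i}$ differs from $\frac{n_i}{\mu K}G_{B,i}$ by a constant. ∎

**Proof of Theorem 1.** Write $w=w_{\boldsymbol\Lambda}$ and $\bar y_b=\sum_a\pi_b(a)y_a$. Apply Lemma 1 with $u=P_bw$ and $\pi=\pi_b$, and average over $b\sim\boldsymbol\Lambda$. By claim 1 of Lemma 2,

$$4S\Big(F_{\boldsymbol\Lambda}(w)-\sum_aq_aF_a^\star\Big)\le\mathbb E\|\bar y_B\|^2-\mathbb E\big[\|v_A\|^2+\|g_A\|^2\big]-4S\,\mathbb E\langle P_Bw,\bar y_B\rangle+2SL\,\mathbb E\|P_Bw\|^2 .\tag{8}$$

The right side is a sum over coordinates. We show that every coordinate contributes at most zero.

Fix a coordinate in block $i$. From now on, $v_a$, $g_a$, $y_a$, and $w$ denote the entries in that coordinate. Thus $v_a=0$ for $a<i$, and $g_a=0$ for $a\ge i$. Put $\tau=\tau_i$, $t=t_i$, $V=\mathbb Ev_A$, and $R=-\mathbb Eg_A$. Then

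$$w=V+R/K,\qquad\mathbb Ey_A=LV+R,\qquad\mu^2\,\mathbb Ey_A^2=\mathbb Ev_A^2+\mu^2\,\mathbb Eg_A^2 .$$

Claims 1 and 2 give $\mathbb E\bar y_B^2=\mu^2\mathbb Ey_A^2+(1-\mu^2)(\mathbb Ey_A)^2$. Therefore

$$\mathbb E\bar y_B^2-\mathbb E[v_A^2+g_A^2]=2S\mu\big[(LV+R)^2-\mathbb Eg_A^2\big].\tag{9}$$

Next, $\operatorname{Cov}(\mathbf 1_{A\ge i},y_A)=(1-t)LV-tR$. Claims 1 and 3, together with Eq. (7), give

$$\mathbb E[\mathbf 1_{B\ge i}\,\bar y_B]=\tau(LV+R)+K(1-\tau)V-\frac{\mu\tau R}K=KV+\tau Sw,\tag{10}$$

where we used $L-K=K-\mu=S$. By (9) and (10), the contribution of this coordinate to (8), divided by $2S$, is

$$\mu(LV+R)^2-\mu\,\mathbb Eg_A^2-2w(KV+\tau Sw)+L\tau w^2 .$$

Substitute $2wKV=2KV^2+2VR$, and use $L-2K=-\mu$ and $L-2S=\mu$. The expression becomes

$$\mu\big(\tau w^2-V^2-\operatorname{Var}g_A\big).\tag{11}$$

If $\tau=1$, then $t=1$, so $g_A=0$ almost surely and $w=V$. Hence (11) is zero.

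If $\tau<1$, put $r=R/K$. The variable $g_A$ vanishes outside an event of probability $1-t$, so the Cauchy–Schwarz inequality gives $R^2\le(1-t)\mathbb Eg_A^2$. Hence

$$\operatorname{Var}g_A\ge\frac t{1-t}R^2=\frac\tau{1-\tau}r^2 .$$

It follows that

$$V^2+\operatorname{Var}g_A-\tau w^2\ge V^2+\frac{\tau r^2}{1-\tau}-\tau(V+r)^2=\frac{\big((1-\tau)V-\tau r\big)^2}{1-\tau}\ge0 .$$

So (11) is nonpositive in both cases, which proves the first claim of the theorem. Applying Eq. (1) to $q$ and to $\boldsymbol\Lambda$ gives (3). ∎

## B Tightness and Consequences

**Proof of Theorem 2.** For $j=2,\dots,E$, place a coordinate $x_j$ in block 1 and a coordinate $z_j$ in block $j$. Let $c_j=\sqrt{2\Delta_j/K}$ and

$$F=\sum_{j=2}^E\Big[\frac K2(x_j^2+z_j^2)-Sx_jz_j-c_jz_j\Big].$$

The Hessian has eigenvalues $K\pm S$, so its condition number is $\kappa$. When $z_j$ is masked, summand $j$ has minimum $0$. Otherwise its minimum is $-Kc_j^2/2=-\Delta_j$, attained at $(Sc_j,Kc_j)$. The gains are therefore as prescribed, and $F_1^\star=F(0)=0$.

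Summand $j$ contributes

$$\frac K2x_j^2+\tau_j\Big(\frac K2z_j^2-(Sx_j+c_j)z_j\Big)$$

to $F_{\boldsymbol\Lambda}$. For fixed $x_j$, the choice $z_j=(Sx_j+c_j)/K$ is optimal whatever the rates are. Since $n_j=K^2-S^2\tau_j$, the contribution then equals

$$\frac{n_jx_j^2-2\tau_jSc_jx_j-\tau_jc_j^2}{2K}=\frac{n_j}{2K}(x_j-t_jSc_j)^2-t_j\Delta_j .\tag{12}$$

Hence $F^\star_{\boldsymbol\Lambda}=-\sum_{j\ge2}t_j\Delta_j$, and Eq. (1) gives $\epsilon_{\rm share}=\Phi$.

If $\tilde\Lambda_E>0$, the same calculation shows that the unique minimizer of $F_{\tilde{\boldsymbol\Lambda}}$ has $x_j=\tilde t_jSc_j$ and $z_j=(Sx_j+c_j)/K$. Substituting it into (12) gives (4). ∎

**Proof of Corollary 1.** If $\tau_j\in\{0,1\}$, then $t_j=\tau_j$. Otherwise, with $o=\tau_j/(1-\tau_j)$,

$$\tau_j-t_j=\frac{K^2-1}{1+K^2+o+K^2/o}\le\frac{K^2-1}{(K+1)^2}=\rho^2,$$

with equality at $o=K$. The bound and its sharpness follow from Theorems 1 and 2.

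Let $\mathcal C$ be the convex hull of $v_1^+,\dots,v_E^+$. The function $\sum_e\Lambda_e(F(P_ew)-F_e^\star)$ is continuous, convex in $w\in\mathcal C$, and linear in $\boldsymbol\Lambda$ on the simplex. Both sets are compact and convex, so the minimum over $w$ and the maximum over $\boldsymbol\Lambda$ can be exchanged (Sion 1958). Since $w_{\boldsymbol\Lambda}\in\mathcal C$ for every $\boldsymbol\Lambda$, the common value is at most $\rho^2\Delta$. ∎

**Proof of Corollary 2.** Theorem 1 and Eq. (1) give

$$F^\star_{\boldsymbol\Lambda'}-\sum_e\Lambda_eF_e^\star\le\sum_{j\ge2}(\tau_j-t'_j)\Delta_j,$$

which proves sufficiency. Equality holds for the losses of Theorem 2. If $t'_j<\tau_j$ for some $j$, the loss whose only positive gain is $\Delta_j$ makes the right side positive. ∎

**Proof of Proposition 1.** Strong convexity on the range of $P_e$ gives $\|\hat v_e-v_e\|^2\le\frac2\mu(F(\hat v_e)-F_e^\star)$. Adding (6) for $F$ to its copy with $u$ and $v$ exchanged shows that a gradient step of size at most $2/L$ is nonexpansive. By Jensen's inequality, $\|\hat w-w_{\boldsymbol\Lambda}\|^2\le2\bar\epsilon/\mu$.

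The function $D=F_{\boldsymbol\Lambda}-\sum_e\Lambda_eF_e^\star$ is nonnegative and $L$-smooth, so $\|\nabla D\|^2\le2LD$. The quadratic upper bound at $w_{\boldsymbol\Lambda}$ and Theorem 1 now give

$$D(\hat w)\le\Big(\sqrt{D(w_{\boldsymbol\Lambda})}+\sqrt{L/2}\,\|\hat w-w_{\boldsymbol\Lambda}\|\Big)^2\le\big(\sqrt\Phi+\sqrt{\kappa\bar\epsilon}\big)^2 .\qquad∎$$

## C Non-Nested Submodels

**Proof of Theorem 3(a).** Let $w$ minimize $\mathbb EF(Pw)$. A minimizer exists because this function is strongly convex in the coordinates on which it depends. Define the random vectors $u=Pw$, $g=\nabla F(u)$, and $h=Pg$. Let $v$ minimize $F$ over the range of $P$, and put $\tilde g=g-\mathbb Eg$ and $\tilde v=v-\mathbb Ev$.

Optimality of $w$ gives $\mathbb Eh=0$. Consequently,

$$\mathbb E\langle g,u\rangle=0,\qquad\mathbb E\langle g,v\rangle=\mathbb E\langle h,\tilde v\rangle,\qquad\mathbb E\langle h,\tilde g\rangle=\mathbb E\|h\|^2 .\tag{13}$$

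Convexity at $u$, tested first at $v$ and then at $\mathbb Ev$, gives

$$\epsilon_{\rm share}\le-\mathbb E\langle h,\tilde v\rangle,\qquad\epsilon_{\rm share}\le\mathbb EF(u)-F(\mathbb Ev)\le-\langle\mathbb Eg,\mathbb Ev\rangle=\mathbb E\langle\tilde g-h,\tilde v\rangle .$$

The last identity in (13) implies $\mathbb E\|\tilde g-2h\|^2=\operatorname{Var}g$. Adding the two bounds and applying Cauchy–Schwarz, we obtain

$$2\epsilon_{\rm share}\le\sqrt{\operatorname{Var}g\cdot\operatorname{Var}v}.$$

Inequality (6) between $u$ and $0$, together with (13), gives $F(0)-\mathbb EF(u)\ge\operatorname{Var}g/(2L)$. Strong convexity gives $\mathbb EF(v)-\min F\ge\frac\mu2\operatorname{Var}v$. Adding these and using the inequality of arithmetic and geometric means,

$$\Delta_0-\epsilon_{\rm share}\ge\sqrt{\operatorname{Var}g\cdot\operatorname{Var}v/\kappa}\ \ge\ 2\epsilon_{\rm share}/\sqrt\kappa .$$

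Rearranging proves the claim. ∎

**Proof of Theorem 3(b).** Up to a constant, $F(x)=\frac12\langle x,Hx\rangle-\langle c,x\rangle$. Then $2\Delta_0=\langle c,H^{-1}c\rangle$ and $w^\circ=(H^{-1}+I)c/(K+1)$. The spectrum of $H$ lies in $[1/L,L]$, so $H+H^{-1}\preceq2KI$.

Fix $P$ and let $v$ minimize $F$ over its range. Put

$$z=Pw^\circ-v,\qquad h=PHz,\qquad m=\frac{(H^{-1}+I)h}{K+1},\qquad Z=\langle z,Hz\rangle=2\big(F(Pw^\circ)-F(v)\big).$$

Optimality of $v$ gives $\langle z,Hv\rangle=\langle z,c\rangle$. Therefore

$$Z=\langle h,w^\circ\rangle-\langle z,c\rangle=\langle m-z,c\rangle .$$

Since $\langle h,z\rangle=Z$ and $\langle h,Hz\rangle=\|h\|^2$,

$$\langle m-z,H(m-z)\rangle=Z-\frac{2(Z+\|h\|^2)}{K+1}+\frac{\langle h,(H+H^{-1}+2I)h\rangle}{(K+1)^2}\le\frac{K-1}{K+1}Z .$$

Cauchy–Schwarz in the inner product defined by $H$ now gives $Z^2\le\rho^2Z\cdot2\Delta_0$. Hence $Z/2\le\rho^2\Delta_0$. ∎

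**Proof of Theorem 3(c).** Use coordinates $(x,z_1,z_2)$ and the masks $\{x,z_1\}$ and $\{x,z_2\}$. Put $s=(z_1+z_2)/\sqrt2$ and $r=(z_1-z_2)/\sqrt2$, and define

$$F=\psi(s)+\frac K2(x^2+r^2)-Sxr,\qquad\psi'(s)=\max\{-K+\mu(s-1),\,-1+L(s-K)\}.$$

The slopes of $\psi'$ are $\mu$ and $L$, so Assumptions 1–2 hold. Also, $\psi'(1)=-K$ and $\psi'(K)=-1$.

Under the two masks, $r=s$ and $r=-s$, respectively. Minimizing over $x$ shows that each stand-alone loss equals

$$\min_s\Big[\psi(s)+\frac{s^2}{2K}\Big]=\psi(K)+\frac K2 .$$

The shared objective is convex and invariant under $(x,z_1,z_2)\mapsto(-x,z_2,z_1)$. It therefore has a minimizer with $x=0$ and $z_1=z_2$, and its minimum is

$$\min_s\Big[\psi(s)+\frac{Ks^2}2\Big]=\psi(1)+\frac K2 .$$

Let $\theta=L/(L+1)>1/2$. The two linear pieces of $\psi'$ meet at $s=1+\theta(K-1)$. Integrating them gives

$$\epsilon_{\rm share}=\psi(1)-\psi(K)=(K-1)+\theta(K-1)^2,$$

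$$\psi(0)-\psi(1)=K+\frac\mu2,\qquad\psi(K)-\min\psi=\frac\mu2 .$$

Hence $\Delta_0=\epsilon_{\rm share}+K+\mu$. The inequality $\epsilon_{\rm share}>\rho^2\Delta_0$ is then equivalent to $2+2\theta(K-1)>K+\mu$, which holds because $\theta>1/2$ and $\mu<1$. Finally, as $\kappa\to\infty$,

$$1-\frac{\epsilon_{\rm share}}{\Delta_0}=\frac{K+\mu}{\Delta_0}\sim\frac1K\sim\frac2{\sqrt\kappa}.\qquad∎$$
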